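\documentclass[a4paper,11pt]{article}

\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{stmaryrd}
\usepackage{enumerate}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{assumption}{Assumption}

\newcommand\bN{\mathbb{N}}
\newcommand\bR{\mathbb{R}}
\newcommand\bZ{\mathbb{Z}}
\newcommand\cA{\mathcal{A}}
\newcommand\cC{\mathcal{C}}
\newcommand\cD{\mathcal{D}}
\newcommand\cG{\mathcal{G}}
\newcommand\cS{\mathcal{S}}
\newcommand\cX{\mathcal{X}}
\newcommand\un{\llbracket 1,n\rrbracket}
\newcommand\one{\mathbf{1}}
\newcommand\mg{{\bullet}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\card}{card}

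\allowdisplaybreaks

\title{Arrival Control of Quasi-Reversible Queueing Systems:\\ Beyond Balanced Policies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
In this paper, we determine the arrival-control policies under which a quasi-reversible queueing system remains quasi-reversible. Comte and Moyal proved that balanced policies have this property, and asked whether a broader class does. We partition the state space into cells, and we show that every function constant on cells, with a suitable support, defines such a policy. Under a finiteness condition that cannot be dropped, there are no others. We then compute the cells of every order-independent queue: they are described by cyclic orders and parities. It follows that the rates of states with at most three customers decide whether balanced policies are the only ones. Lastly, we show that an optimal admission policy within this class can be chosen deterministic on countable state spaces, and that it can outperform every balanced policy by an arbitrary factor.
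\end{abstract}

\section{Introduction} \label{sec:introduction}

In this paper, we characterize the ways of controlling the arrival rates of a multi-class queueing system that preserve \emph{quasi-reversibility}~\cite{kelly}. We work in the framework of Comte and Moyal~\cite{CM25}, where each state of the system, or \emph{microstate}, has a \emph{macrostate} that counts the customers of each class. They call a policy \emph{balanced} if it multiplies the class-$i$ arrival rate in macrostate~$x$ by $\Gamma(x+e_i)/\Gamma(x)$ for some function~$\Gamma$. Their main theorem states that such a policy preserves quasi-reversibility and multiplies the stationary measure by~$\Gamma$. In their conclusion, they ask whether a broader class of policies, still convenient to parameterize, has the same property.

Our first main result (Theorem~\ref{theo:main}) answers this question, and replaces their sufficient condition with a necessary and sufficient one. Close the system by feeding every departing customer back at once, and call \emph{cells} the connected components of the resulting transition diagram. The function~$\Gamma$ may depend on the cell, and not only on the macrostate; we call the corresponding policies \emph{cell-balanced}. Conversely, every policy that preserves quasi-reversibility is cell-balanced. This converse needs a finiteness condition, which is automatic when each macrostate has finitely many microstates, and we show by an example that it fails without this condition.

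To use this result in a given model, one has to find the cells. Our second main result (Theorem~\ref{theo:oi}), which takes most of the work, does so for all order-independent (OI) queues~\cite{B95}, with no restriction on the rate function. Customer classes are grouped into pools, and the only invariants are the cyclic order of the customers in some pools and the parity of their order in some others. We draw two consequences. First, whether all policies that preserve quasi-reversibility are balanced can be decided from the rates of states with at most three customers (Corollary~\ref{cor:test}). Second, averaging any such policy over each macrostate yields a balanced policy with the same macroscopic performance (Corollary~\ref{cor:average}).

Lastly, we turn to admission control. Under an integrability assumption, some deterministic policy is optimal among all admission policies that preserve quasi-reversibility (Theorem~\ref{theo:deterministic}). The corresponding result of~\cite{CM25} concerns balanced policies on a finite state space, and our argument also proves the conjecture made in \cite[Section~6.1]{CM25} for a redundancy system with an infinite state space. We finish with a five-state example in which the best balanced policy obtains an arbitrarily small fraction of the gain of a cell-balanced policy.

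\subsection{Overview}

Section~\ref{sec:systems} recalls the framework. Section~\ref{sec:control} defines cell-balanced policies and proves the characterization. Section~\ref{sec:examples} applies it to OI queues and Whittle networks, Section~\ref{sec:admission} deals with admission control, and Section~\ref{sec:conclusion} concludes. The combinatorial proofs about OI queues are given in Appendices~\ref{app:oi} and~\ref{app:average}.

\subsection{Notation}

We write $\bN$ for the non-negative integers, $\llbracket a,b\rrbracket$ for $\{a,\ldots,b\}$, and $e_i$ for the $i$-th unit vector of~$\bR^n$. Vectors are compared componentwise. A \emph{lower set} of a partially ordered set is a nonempty subset that contains everything below each of its elements, and a \emph{Ferrers set} is a lower set of~$\bN^n$. The support of a function or vector~$f$ is $\supp(f)$. For a measure~$\Pi$, we let $\Pi(A)=\sum_{s\in A}\Pi(s)$. A \emph{rotation} of a word $uw$ is the word $wu$. The subword of a word~$s$ formed by its letters in a set~$I$ is denoted by $s_{|I}$.

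\section{Quasi-reversible queueing systems} \label{sec:systems}

\subsection{Queueing systems}

Following \cite[Section~2]{CM25}, a queueing system with $n$ classes is a triple $Q=(\cS,|\cdot|,q)$. The microstate space~$\cS$ is countable, and the counting function $|\cdot|:\cS\to\bN^n$ gives the macrostate. We let $\cX=|\cS|$ and $\cS_x=\{s\in\cS;\,|s|=x\}$, and we assume that $\cS_0$ has a single element~$\varnothing$. The kernel $q:\cS\times\cS\to\bR_{\ge0}$ has finite row sums and gives the transition rates of a continuous-time Markov chain. Each transition from $s$ to~$t$ is a class-$i$ \emph{arrival} ($|t|=|s|+e_i$), a class-$i$ \emph{departure} ($|t|=|s|-e_i$), or an \emph{internal transition} ($|t|=|s|$).

\begin{assumption} \label{ass:paths}
For each $s\in\cS$, the transition diagram contains a path without departures from $\varnothing$ to~$s$, and a path without arrivals from $s$ to~$\varnothing$.
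\end{assumption}

A system that satisfies \cite[Assumption~1]{CM25} satisfies Assumption~\ref{ass:paths} once we discard the states that cannot be reached from~$\varnothing$. This loses nothing, because arrival control creates no new transition. Unlike~\cite{CM25}, we do not need the macrostates to form a Ferrers set.

We write the class-$i$ arrival rate, and the total rate of the transitions other than arrivals, as
\[
\lambda_i(s)=\sum_{t\in\cS_{|s|+e_i}}q(s,t),
\qquad
\kappa(s)=\sum_{t\in\cS:\,|t|\le|s|}q(s,t).
\]
Assumption~\ref{ass:paths} gives $\kappa(s)>0$ for $s\ne\varnothing$.

\subsection{Stationary measures and quasi-reversibility}

\begin{definition} \label{def:qr}
A measure $\Pi:\cS\to\bR_{\ge0}$ with $\Pi(\varnothing)=1$ is \emph{partially balanced} for~$Q$ if, for each $s\in\cS$ and $i\in\un$,
\begin{align}
\label{eq:pb1}
\Pi(s)\lambda_i(s)&=\sum_{t\in\cS_{|s|+e_i}}\Pi(t)q(t,s),\\
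\label{eq:pb2}
\Pi(s)\kappa(s)&=\sum_{j=1}^n\sum_{u\in\cS_{|s|-e_j}}\Pi(u)q(u,s)+\sum_{t\in\cS_{|s|}}\Pi(t)q(t,s).
\end{align}
The system is \emph{quasi-reversible} if it has a partially balanced measure.
\end{definition}

Equations \eqref{eq:pb1}--\eqref{eq:pb2} say exactly that $\Pi$ is a stationary measure that satisfies~\eqref{eq:pb1}, which is the definition of \cite[Section~2.2]{CM25}. We phrase it as an existence statement because a transient chain can have non-proportional stationary measures.

From now on, $Q$ is a quasi-reversible system that satisfies Assumption~\ref{ass:paths}, and $\Pi$ is a partially balanced measure for~$Q$. By irreducibility, $\Pi$ is positive. Hence \eqref{eq:pb1} shows that
\begin{equation} \label{eq:inout}
\lambda_i(s)>0\quad\text{if and only if some class-$i$ departure leads to }s.
\end{equation}

\section{Cell-balanced arrival control} \label{sec:control}

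A \emph{policy} is a function $\gamma:\cS\to\bR_{\ge0}^n$. The controlled system $Q_\gamma=(\cS,|\cdot|,q_\gamma)$ has rates $q_\gamma(s,t)=\gamma_i(s)q(s,t)$ if $|t|=|s|+e_i$, and $q_\gamma(s,t)=q(s,t)$ otherwise. We say that $\gamma$ \emph{preserves quasi-reversibility} if $Q_\gamma$ has a partially balanced measure. Two policies are identified if they give the same rates out of the states reachable from~$\varnothing$. We define cell-balanced policies in Section~\ref{sec:definition}, illustrate them in Section~\ref{sec:first_examples}, and prove the characterization in Section~\ref{sec:characterization}.

\subsection{Definition} \label{sec:definition}

Suppose that each departure is immediately followed by an arrival of the same class. The macrostate~$x$ is then constant, and the microstate evolves according to the \emph{closed kernel}
\begin{equation} \label{eq:closed}
q^\circ(s,t)=q(s,t)+\sum_{i=1}^n\ \sum_{u\in\cS_{x-e_i}:\,\lambda_i(u)>0}q(s,u)\,\frac{q(u,t)}{\lambda_i(u)},
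\qquad s,t\in\cS_x.
\end{equation}
By~\eqref{eq:inout}, we have $\sum_{t\in\cS_x}q^\circ(s,t)=\kappa(s)$.

The \emph{cells} of~$Q$ are the connected components of the undirected graph that links two states $s,t$ with the same macrostate when $q^\circ(s,t)+q^\circ(t,s)>0$. They depend only on the transition diagram of~$Q$. We let $\cC$ be the set of cells and $C(s)$ the cell of~$s$.

Assume $\lambda_i(s)>0$. In $\cS_{|s|+e_i}$, the sets $\{t;\,q(t,s)>0\}$ and $\{t';\,q(s,t')>0\}$ are nonempty by~\eqref{eq:inout}, and $q^\circ(t,t')>0$ for all their elements $t$ and~$t'$. Therefore,
\begin{equation} \label{eq:next}
\text{a single cell $C_i(s)$ contains every $t\in\cS_{|s|+e_i}$ with $q(s,t)>0$ or $q(t,s)>0$.}
\end{equation}
We equip $\cC$ with the partial order $\preceq$ generated by the relations $C(s)\preceq C_i(s)$. Thus, arrivals move up in this order, departures move down, and internal transitions stay in the same cell.

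\begin{definition}[Cell-balanced policy] \label{def:cell}
A \emph{cell function} is a function $\Gamma:\cC\to\bR_{\ge0}$ whose support is a lower set and such that $\Gamma(\{\varnothing\})=1$. We write $\Gamma(s)$ for $\Gamma(C(s))$. A policy~$\gamma$ is \emph{cell-balanced} if there is a cell function~$\Gamma$ such that
\begin{equation} \label{eq:cellbalance}
\Gamma(s)\gamma_i(s)=\Gamma(C_i(s)),
\quad\text{for each $s\in\cS$ and $i\in\un$ with $\lambda_i(s)>0$.}
\end{equation}
We then write $\gamma=\partial\Gamma$.
\end{definition}

Every cell function defines a policy: divide \eqref{eq:cellbalance} by $\Gamma(s)$ when $\Gamma(s)>0$, and note that both sides vanish otherwise. The policy in turn determines~$\Gamma$, since $\Gamma(s)$ is the product of its values along the arrivals of any path without departures from $\varnothing$ to~$s$. In particular, positive cell functions have one free parameter for each cell other than $\{\varnothing\}$. The \emph{balanced} policies of~\cite{CM25} are the special case where $\Gamma(s)$ is a function of $|s|$ whose support is a Ferrers set.

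\subsection{Examples} \label{sec:first_examples}

In the first two examples, the microstate is the word $s=s_1\cdots s_\ell$ of the customer classes in order of arrival, and class-$i$ customers arrive at rate $\nu_i>0$.

\begin{example}[First-come-first-served] \label{ex:fcfs}
Suppose that the oldest customer leaves at a rate independent of its class. The closed kernel rotates the word, so the cells are the words up to rotation. Given a metric~$d$ on the classes, consider the cell function $\Gamma(s)=\exp(-\sum_{p=1}^\ell d(s_p,s_{p+1}))$, where $s_{\ell+1}=s_1$. Its policy admits every customer into an empty queue, and otherwise admits class~$i$ with probability
\[
\gamma_i(s)=\exp\bigl(d(s_\ell,s_1)-d(s_\ell,i)-d(i,s_1)\bigr)\in(0,1].
\]
This policy discourages changes of class along the queue, and it observes only the head and the tail. It is not balanced, because $\Gamma(1122)\ne\Gamma(1212)$.
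\end{example}

\begin{example}[Preemptive last-come-first-served] \label{ex:lcfs}
Suppose instead that the newest customer is the one that leaves. The closed kernel never changes the state, so the cells are singletons and \emph{every} policy is cell-balanced. This agrees with the classical fact that a Markov chain on a tree is reversible \cite[Lemma~1.5]{kelly}.
\end{example}

\begin{example}[Pass-and-swap queues]
These queues are quasi-reversible~\cite{CD21}, and $q^\circ$ is the kernel of their closed version, which is studied in \cite[Section~5]{CD21}. Every positive function conserved by the closed queue thus defines a cell-balanced policy for the open queue.
\end{example}

\subsection{Characterization of the policies that preserve quasi-reversibility} \label{sec:characterization}

Part~(i) of Theorem~\ref{theo:main} below contains the theorem of \cite[Section~3.3]{CM25}. Other sufficient conditions under which state-dependent arrival rates retain a product form appear in \cite[Section~3.5]{kelly}, in \cite{serfozo,BJP04,J10,HT01}, and recently in~\cite{CDG26}. Two earlier ideas are behind our proof. One is that closing a network of quasi-reversible queues preserves the product form \cite[Section~3.4]{kelly}. The other is to read local balance equations as the stationarity equations of auxiliary chains, as Boucherie and van Dijk~\cite{BvD91} do to characterize group-local-balance.

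\begin{theorem} \label{theo:main}
Consider a quasi-reversible system~$Q$ that satisfies Assumption~\ref{ass:paths}, a partially balanced measure~$\Pi$ for~$Q$, and a policy~$\gamma$.
\begin{enumerate}[(i)]
\item If $\gamma=\partial\Gamma$ for a cell function~$\Gamma$, then $Q_\gamma$ is quasi-reversible, with partially balanced measure
\[
\Pi_\gamma(s)=\Pi(s)\Gamma(s),\qquad s\in\cS.
\]
The states reachable from $\varnothing$ in $Q_\gamma$ are those where $\Gamma>0$, and the restriction of $Q_\gamma$ to these states satisfies Assumption~\ref{ass:paths}.
\item Conversely, assume that $Q_\gamma$ has a partially balanced measure $\Pi_\gamma$ and that, for each cell~$C$,
\begin{equation} \label{eq:finite}
\sum_{s\in C}\Pi(s)\kappa(s)<\infty
\quad\text{or}\quad
\sum_{s\in C}\Pi_\gamma(s)\kappa(s)<\infty.
\end{equation}
Then $\Gamma=\Pi_\gamma/\Pi$ is a cell function and $\gamma=\partial\Gamma$.
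\end{enumerate}
In particular, if each $\cS_x$ is finite, a policy preserves quasi-reversibility if and only if it is cell-balanced.
\end{theorem}

\begin{proof}
We first rewrite the partial balance equations so that the policy disappears from one of them, and we then prove the two parts.

\medskip
\noindent\emph{Step 1: Eliminating the policy.}
We claim that, for any policy~$\gamma$, a measure $\Psi$ with $\Psi(\varnothing)=1$ is partially balanced for $Q_\gamma$ if and only if, for each $s$ and~$i$,
\begin{align}
\label{eq:flow}
\Psi(s)\gamma_i(s)\lambda_i(s)&=\sum_{t\in\cS_{|s|+e_i}}\Psi(t)q(t,s),\\
\label{eq:invariant}
\Psi(s)\kappa(s)&=\sum_{t\in\cS_{|s|}}\Psi(t)q^\circ(t,s).
\end{align}
Indeed, \eqref{eq:flow} is \eqref{eq:pb1} written for~$Q_\gamma$. Suppose that it holds, and let $u\in\cS_{|s|-e_j}$. If $\lambda_j(u)=0$, then $q_\gamma(u,s)=0$. Otherwise, \eqref{eq:flow} at~$u$ gives
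\[
\Psi(u)q_\gamma(u,s)=\sum_{t\in\cS_{|s|}}\Psi(t)q(t,u)\frac{q(u,s)}{\lambda_j(u)}.
\]
By~\eqref{eq:closed}, this substitution turns \eqref{eq:pb2} for $Q_\gamma$ into~\eqref{eq:invariant}, which proves the claim. Taking $\gamma\equiv1$ shows that $\Pi$ satisfies~\eqref{eq:invariant}.

Now let $\Gamma$ be any non-negative function constant on cells, and let $\Psi=\Pi\Gamma$. Then $\Psi$ satisfies~\eqref{eq:invariant}, since this equation involves a single cell. When $\lambda_i(s)=0$, both sides of \eqref{eq:flow} vanish by~\eqref{eq:inout}. When $\lambda_i(s)>0$, its right-hand side equals $\Gamma(C_i(s))\Pi(s)\lambda_i(s)$ by \eqref{eq:next} and~\eqref{eq:pb1}. For such a measure~$\Psi$, \eqref{eq:flow} is therefore equivalent to~\eqref{eq:cellbalance}.

\medskip
\noindent\emph{Step 2: Proof of (i).}
By Step~1, $\Pi\Gamma$ is partially balanced for~$Q_\gamma$. As it is a stationary measure, no transition of $Q_\gamma$ leaves its support. Let $s$ be such that $\Gamma(s)>0$, and take a path of~$Q$ without departures from $\varnothing$ to~$s$. The cells along this path are below $C(s)$, so $\Gamma$ is positive on them. By~\eqref{eq:cellbalance}, the path is also a path of~$Q_\gamma$. Paths without arrivals are not affected by the policy.

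\medskip
\noindent\emph{Step 3: Proof of (ii).}
We use two standard facts about a countable stochastic matrix~$P$ \cite[Chapter~5]{seneta}. If $P$ has a nonzero summable invariant measure, it has a recurrent class. If $P$ is irreducible and recurrent, the non-negative solutions of $v\ge vP$ are the multiples of one positive invariant measure.

Let us show that $\Gamma=\Pi_\gamma/\Pi$ is constant on a cell~$C$. We may assume that $C\ne\{\varnothing\}$ and that $\Pi_\gamma$ does not vanish identically on~$C$. The matrix $P(s,t)=q^\circ(s,t)/\kappa(s)$ is stochastic on~$C$, and by~\eqref{eq:invariant} both $v=\Pi\kappa$ and $v'=\Pi_\gamma\kappa$ are invariant for it. One of them is summable by~\eqref{eq:finite}, so $P$ has a recurrent class $R\subseteq C$. No transition leaves~$R$. The restriction of $v$ to~$R$ is subinvariant for the restriction of $P$ to~$R$, hence invariant, so that
\[
\sum_{s\in C\setminus R}v(s)P(s,t)=0,\qquad t\in R.
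\]
Since $v$ is positive, no transition enters $R$ either. As $C$ is connected, $R=C$, and $v'$ is a multiple of~$v$.

Thus $\Gamma$ is constant on cells, and Step~1 gives~\eqref{eq:cellbalance}. This equation shows that $\Gamma(C_i(s))>0$ implies $\Gamma(s)>0$, so the support of $\Gamma$ is a lower set.
\end{proof}

Condition~\eqref{eq:finite} also holds whenever $Q$ or $Q_\gamma$ is positive recurrent with a finite mean transition rate. It cannot be removed, as the next example shows.

\begin{example}
Let $n=1$, $\cS=\{\varnothing\}\cup(\{1,2\}\times\bZ)$, and $|(x,k)|=x$. The nonzero rates are
\begin{gather*}
q(\varnothing,(1,k))=q((1,k),\varnothing)=2^{-k^2},\qquad q((1,k),(2,k))=1,\\
q((2,k),(1,k+1))=\tfrac23,\qquad q((2,k),(1,k-1))=\tfrac13.
\end{gather*}
The measure $\Pi\equiv1$ is partially balanced, and the cells are $\cS_0$, $\cS_1$, and~$\cS_2$. The policy with $\gamma(\varnothing)=1$ and $\gamma(1,k)=2^k$ is not cell-balanced. Yet the measure equal to $2^k$ at $(2,k)$ and to $1$ elsewhere is partially balanced for~$Q_\gamma$, because $2^k=\frac23\,2^{k-1}+\frac13\,2^{k+1}$.
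\end{example}

\section{Two canonical examples} \label{sec:examples}

We now find the cells of the two families of systems considered in \cite[Section~4]{CM25}. In both, each $\cS_x$ is finite, so Theorem~\ref{theo:main} gives the complete list of the policies that preserve quasi-reversibility.

\subsection{Order-independent queue} \label{sec:oi}

Let $\cX\subseteq\bN^n$ be a Ferrers set, and let $\cS$ be the set of words on $\un$ whose vector $|s|$ of letter counts lies in~$\cX$. The rate function $\mu:\cX\to\bR_{\ge0}$ is non-decreasing and vanishes exactly at~$0$. In state $s=s_1\cdots s_\ell$, a class-$i$ customer joins the tail at rate $\nu_i>0$ if $|s|+e_i\in\cX$, and the customer in position~$p$ leaves at rate $\mu(|s_1\cdots s_p|)-\mu(|s_1\cdots s_{p-1}|)$. Assumption~\ref{ass:paths} holds, and by~\cite{B95} (see also \cite[Theorem~1]{CD21}) a partially balanced measure is
\begin{equation} \label{eq:oi}
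\Pi(s)=\prod_{p=1}^\ell\frac{\nu_{s_p}}{\mu(|s_1\cdots s_p|)}.
\end{equation}

A transition of the closed kernel moves a customer with a positive departure rate to the tail. If $\mu$ is increasing, every customer can be moved and each $\cS_x$ is a cell. In general, whether a customer can move depends on the whole set of customers ahead of it. Earlier work on closed systems of this type proves irreducibility under additional assumptions on the rates; see \cite[Appendix]{C18}, which uses rotations and overtakings from the second position, and \cite[Section~5]{CD21}. Theorem~\ref{theo:oi} needs no such assumption.

\begin{definition} \label{def:pools}
Fix $x\in\cX$. Two distinct classes $i,j\in\supp(x)$ are \emph{interchangeable at~$x$} if
\[
\mu(y+e_i)=\mu(y+e_j)\quad\text{for each $y\in\bN^n$ with }y+e_i+e_j\le x.
\]
This relation partitions $\supp(x)$ into \emph{pools} (see Appendix~\ref{app:labels}). The size of a pool~$I$ is $N_I=\sum_{i\in I}x_i$, and its set of \emph{ranks} is
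\[
K_I=\Bigl\{1+\sum_{j\in I}y_j\,;\ y\in\bN^n,\ i\in I,\ y+e_i\le x,\ \mu(y+e_i)>\mu(y)\Bigr\}.
\]
The pool is \emph{cyclic} if $K_I\subseteq\{1,N_I\}$. It is \emph{alternating} if it is not cyclic, $x_i=1$ for each $i\in I$, and all elements of $K_I\cup\{N_I\}$ are odd.
\end{definition}

In words, $k\in K_I$ if the $k$-th oldest customer of the pool can leave in some state of~$\cS_x$.

\begin{theorem} \label{theo:oi}
In an OI queue, two states $s,t\in\cS_x$ are in the same cell if and only if
\begin{enumerate}[(i)]
\item $t_{|I}$ is a rotation of $s_{|I}$, for each cyclic pool $I$ at~$x$, and
\item $t_{|I}$ is an even permutation of $s_{|I}$, for each alternating pool $I$ at~$x$.
\end{enumerate}
\end{theorem}

\begin{proof}
See Appendix~\ref{app:oi}.
\end{proof}

Cyclic pools appeared in Example~\ref{ex:fcfs}. For an alternating pool, take $x=(1,1,1,1,1)$, and let $\mu$ equal $1$ with one or two customers and $2$ with three or more. There is a single pool, with ranks $\{1,3\}$, and the $120$ words split into two cells. This trichotomy between cyclic, alternating, and unconstrained pools resembles Wilson's theorem on sliding puzzles~\cite{W74}, which we do not use.

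Theorem~\ref{theo:oi} tells us exactly when the sufficient condition of~\cite{CM25} is also necessary.

\begin{corollary} \label{cor:test}
An OI queue has a policy that preserves quasi-reversibility and is not balanced if and only if there is an $x\in\cX$ of the form $e_i+e_j+e_k$ or $2e_i+2e_j$, with distinct indices, such that $\mu$ is constant on $\{y\in\bN^n;\ y\le x,\ y\ne0,\ y\ne x\}$.
\end{corollary}

\begin{proof}
If each $\cS_x$ is a cell, then $\preceq$ is the componentwise order on~$\cX$, and cell-balanced policies are balanced. Otherwise, a positive cell function that separates two cells with the same macrostate defines a policy that is not balanced. By Theorem~\ref{theo:main}, it remains to decide whether some $\cS_x$ contains several cells.

If $x$ is as in the statement, then $\supp(x)$ is a cyclic pool. The words $ijk$ and $ikj$ in the first case, and $iijj$ and $ijij$ in the second, lie in different cells.

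Conversely, suppose that some $\cS_x$ contains several cells. By Theorem~\ref{theo:oi}, there is a pool $I$ at~$x$ that is either alternating, or cyclic with two orderings that are not rotations of each other. Taking $y=0$ in Definition~\ref{def:pools} shows that $\mu(e_i)$ is the same for all $i\in I$. If $I$ contains three classes $i,j,k$, then $2\notin K_I$, so $e_i+e_j+e_k$ has the required property. An alternating pool has at least five classes, so in the remaining case $I$ is cyclic. It must then consist of two classes $i,j$ with $x_i,x_j\ge2$, as otherwise all its orderings are rotations of each other. Hence $N_I\ge4$ and $2,3\notin K_I$, so $2e_i+2e_j$ has the required property.
\end{proof}

\begin{example} \label{ex:redundancy}
In the redundancy system of \cite[Section~6.1]{CM25}, we have $\cX=\bN^n$, class~$i$ is compatible with a nonempty set $J_i$ of servers, server~$j$ has rate $\mu_j>0$, and
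\[
\mu(x)=\sum_{j\in\bigcup_{i\in\supp(x)}J_i}\mu_j+\sum_{i=1}^n\zeta_ix_i.
\]
If the abandonment rates $\zeta_i$ are positive, only balanced policies preserve quasi-reversibility. If they are all zero, there are other such policies if and only if $J_i=J_k$ for two distinct classes $i$ and~$k$.
\end{example}

The next result shows that, in an OI queue, the additional policies act only on the order of the customers.

\begin{corollary} \label{cor:average}
Consider an OI queue and a policy $\gamma=\partial\Gamma$ that preserves quasi-reversibility. Let
\[
\bar\Gamma(x)=\frac1{\Pi(\cS_x)}\sum_{s\in\cS_x}\Pi(s)\Gamma(s),\qquad x\in\cX.
\]
Then $\supp(\bar\Gamma)$ is a Ferrers set, and the balanced policy $\bar\gamma=\partial\bar\Gamma$ is the average of~$\gamma$:
\[
\bar\gamma_i(x)=\frac1{\Pi_\gamma(\cS_x)}\sum_{s\in\cS_x}\Pi_\gamma(s)\gamma_i(s),
\quad\text{whenever $\bar\Gamma(x)>0$ and $x+e_i\in\cX$.}
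\]
Under the measures $\Pi_\gamma$ and $\Pi_{\bar\gamma}$, the two controlled systems have the same mass on each macrostate and the same flow between any two macrostates.
\end{corollary}

\begin{proof}
See Appendix~\ref{app:average}.
\end{proof}

In particular, a policy for an OI queue that depends only on the macrostate preserves quasi-reversibility only if it is balanced. Example~\ref{ex:lcfs} shows that this is false for general quasi-reversible systems.

\subsection{Multi-class Whittle process}

In the network of \cite[Section~4.2]{CM25}, the microstate is a matrix $s\in\bN^{n\times m}$, where $s_{ik}$ counts the class-$i$ customers at site~$k$, and $|s|_i=\sum_ks_{ik}$. Customers keep their class, and they enter, move, and leave according to a fixed routing matrix. The service rate of the pair $(i,k)$ is positive whenever $s_{ik}>0$, and each pair lies on a route of positive probability from the entrance to the exit. The network is quasi-reversible when its service rates are balanced.

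\begin{proposition} \label{prop:whittle}
In such a quasi-reversible network, a policy preserves quasi-reversibility if and only if it is balanced.
\end{proposition}

\begin{proof}
Under the closed kernel, a customer can follow a route from its site to the exit, come back, and follow a route to any prescribed site, while the other customers stay in place. Hence each $\cS_x$ is a cell. Since every class can arrive in every state, $\preceq$ is the componentwise order, and Theorem~\ref{theo:main} gives the result.
\end{proof}

\section{Admission control} \label{sec:admission}

\subsection{Admission control problem and policies}

An \emph{admission policy} is a policy with values in $[0,1]^n$. As in \cite[Section~5.1]{CM25}, the system earns a reward $r_{\mathrm{cont}}(s)$ per unit of time in state~$s$, and a reward $r_{\mathrm{disc}}(s,t)$ upon each transition from $s$ to~$t$. The \emph{gain} $G_\gamma$ is the mean reward rate of $Q_\gamma$ in steady state. We replace the finiteness of~$\cS$, which is assumed there, with the following condition.

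\begin{assumption} \label{ass:integrable}
The sums $\sum_s\Pi(s)(1+|r_{\mathrm{cont}}(s)|)$ and $\sum_{s,t}\Pi(s)q(s,t)(1+|r_{\mathrm{disc}}(s,t)|)$ are finite.
\end{assumption}

This assumption implies~\eqref{eq:finite}. By Theorem~\ref{theo:main} and~\eqref{eq:cellbalance}, the admission policies that preserve quasi-reversibility are thus the policies $\partial\Gamma$ with $\Gamma$ in the convex set
\[
\cG=\{\Gamma:\cC\to[0,1]\,;\ \Gamma(\{\varnothing\})=1\text{ and $\Gamma$ is non-increasing for }\preceq\}.
\]
For $\Gamma\in\cG$, the measure $\Pi\Gamma$ has finite mass and finite total flow, so it is proportional to the stationary distribution. Its flow from $s$ to~$t$ is $\Pi(s)q(s,t)\Gamma(t)$ for an arrival, and $\Pi(s)q(s,t)\Gamma(s)$ otherwise. Therefore,
\begin{equation} \label{eq:gain}
G_{\partial\Gamma}=\frac{\sum_{C\in\cC}\Gamma(C)R(C)}{\sum_{C\in\cC}\Gamma(C)\Pi(C)},
\end{equation}
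where the coefficients
\begin{align*}
R(C)=\sum_{s\in C}\Bigl(\Pi(s)r_{\mathrm{cont}}(s)
&+\sum_{t:\,|t|\le|s|}\Pi(s)q(s,t)r_{\mathrm{disc}}(s,t)\\
&+\sum_{i=1}^n\sum_{u\in\cS_{|s|-e_i}}\Pi(u)q(u,s)r_{\mathrm{disc}}(u,s)\Bigr)
\end{align*}
are absolutely summable.

\subsection{Deterministic policies}

The next proof uses the decomposition of a monotone function into its level sets, as do \cite{J10} and \cite[Section~5.2]{CM25} for balanced policies on a finite state space.

\begin{theorem} \label{theo:deterministic}
Under Assumption~\ref{ass:integrable}, there is a lower set $\cA\subseteq\cC$ such that the deterministic policy $\gamma_i(s)=\one[C_i(s)\in\cA]$ maximizes the gain among all admission policies that preserve quasi-reversibility. Likewise, if $\cX$ is a Ferrers set, some deterministic balanced policy maximizes the gain among balanced admission policies.
\end{theorem}

\begin{proof}
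The set $\cG$ is compact for pointwise convergence. The two sums in \eqref{eq:gain} are continuous on~$\cG$ by dominated convergence, and the denominator is at least~$1$. Hence the maximum $G^*$ is attained at some $\Gamma^*\in\cG$. For $\tau\in[0,1)$, the set $\cA_\tau=\{C;\,\Gamma^*(C)>\tau\}$ is a lower set, so its indicator is in~$\cG$ and
\[
F(\tau)=\sum_{C\in\cA_\tau}\bigl(R(C)-G^*\Pi(C)\bigr)\le0.
\]
By Fubini's theorem, $\int_0^1F(\tau)\,d\tau=\sum_C\Gamma^*(C)(R(C)-G^*\Pi(C))=0$. Thus $F(\tau)=0$ for some~$\tau$, and $\cA=\cA_\tau$ has gain~$G^*$. For the second statement, repeat the argument with the compact set of non-increasing functions $\Gamma:\cX\to[0,1]$ such that $\Gamma(0)=1$, whose level sets are Ferrers sets.
\end{proof}

Consider again Example~\ref{ex:redundancy} with $\zeta=\min_i\zeta_i>0$ and the bounded completion rewards of \cite[Section~6.1]{CM25}. By~\eqref{eq:oi}, the words of length~$\ell$ have total mass at most $(\sum_i\nu_i/\zeta)^\ell/\ell!$, and the total rate out of each of them is $O(\ell)$. Assumption~\ref{ass:integrable} therefore holds, and the best balanced policy can be chosen deterministic, as conjectured there. By Corollary~\ref{cor:test}, this policy is even optimal among all admission policies that preserve quasi-reversibility.

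\subsection{The cost of balance}

Let us call the rewards \emph{macroscopic} if $r_{\mathrm{cont}}(s)$ and $r_{\mathrm{disc}}(s,t)$ depend only on $|s|$ and~$|t|$, as holding costs and admission rewards do. Even for such rewards, the benefit of the larger class depends on the system.

\begin{proposition} \label{prop:cost}
\begin{enumerate}[(i)]
\item In an OI queue with macroscopic rewards that satisfies Assumption~\ref{ass:integrable}, no admission policy that preserves quasi-reversibility has a larger gain than the best balanced admission policy.
\item For each $\varepsilon\in(0,1)$, there is a quasi-reversible system with five states and non-negative macroscopic rewards in which every balanced admission policy has gain at most $2\varepsilon$, while a cell-balanced admission policy has gain at least $1-3\varepsilon$.
\end{enumerate}
\end{proposition}

\begin{proof}
For~(i), the policy $\bar\gamma$ of Corollary~\ref{cor:average} is a balanced admission policy with the same gain as~$\gamma$.

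For~(ii), take the queue of Example~\ref{ex:lcfs} with $\cS=\{\varnothing,1,2,12,21\}$, unit service rate, $\nu_1=\varepsilon$, and $\nu_2=\varepsilon^{-2}$. Let $r_{\mathrm{cont}}(s)=\one[|s|=(1,1)]$ and $r_{\mathrm{disc}}=0$. In the above order of the states, $\Pi=(1,\varepsilon,\varepsilon^{-2},\varepsilon^{-1},\varepsilon^{-1})$. A balanced admission policy has $\Gamma(1,1)\le\Gamma(0,1)$. The probability of macrostate $(1,1)$ is then at most $2\varepsilon$ times that of state~$2$, so the gain is at most~$2\varepsilon$. Now admit class~$2$ with probability $\varepsilon^2$ in the empty state, and accept all other feasible arrivals. This policy is cell-balanced with $\Pi_\gamma=(1,\varepsilon,1,\varepsilon^{-1},\varepsilon)$, so that
\[
1-G_\gamma=\frac{2+\varepsilon}{2+2\varepsilon+\varepsilon^{-1}}\le3\varepsilon.\qedhere
\]
\end{proof}

\section{Conclusion} \label{sec:conclusion}

In this paper, we have shown that, under a finiteness condition, the policies that preserve quasi-reversibility are parameterized by functions on the cells of the closed system, and that the stationary measure is multiplied by this function. We have found the cells of all OI queues and of multi-class Whittle networks, and we have shown that an optimal admission policy in this class can be chosen deterministic.

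Two questions remain. The first is to describe the cells of pass-and-swap queues with an arbitrary rate function. The second is to bound the gap between cell-balanced and unconstrained policies. Proposition~\ref{prop:cost} shows that, for OI queues with macroscopic rewards, any improvement on balanced policies has to give up quasi-reversibility.

\begin{thebibliography}{99}

\bibitem{B95}
S.~A. Berezner, C.~F. Kriel, and A.~E. Krzesinski.
Quasi-reversible multiclass queues with order independent departure rates.
\emph{Queueing Systems}, 19(4):345--359, 1995.

\bibitem{BJP04}
T.~Bonald, M.~Jonckheere, and A.~Prouti\`ere.
Insensitive load balancing.
In \emph{Proceedings of ACM SIGMETRICS/Performance}, 2004.

\bibitem{BvD91}
R.~J. Boucherie and N.~M. van Dijk.
Product forms for queueing networks with state-dependent multiple job transitions.
\emph{Advances in Applied Probability}, 23, 1991.

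\bibitem{C18}
C.~Comte.
Dynamic load balancing with tokens.
arXiv:1804.01783, 2018.

\bibitem{CD21}
C.~Comte and J.-P. Dorsman.
Pass-and-swap queues.
\emph{Queueing Systems}, 98(3--4):275--331, 2021.

\bibitem{CDG26}
C.~Comte, J.-P. Dorsman, and K.~Gardner.
Modelling skill-based queueing systems using pass-and-swap queues and Whittle networks.
arXiv:2612.25243, 2026.

\bibitem{CM25}
C.~Comte and P.~Moyal.
Admission control of quasi-reversible queueing systems: Optimization and reinforcement learning.
arXiv:2505.16353, 2025.

\bibitem{HT01}
W.~Henderson and P.~G. Taylor.
State-dependent coupling of quasireversible nodes.
\emph{Queueing Systems}, 37, 2001.

\bibitem{J10}
M.~Jonckheere and J.~Mairesse.
Towards an Erlang formula for multiclass networks.
\emph{Queueing Systems}, 66, 2010.

\bibitem{kelly}
F.~P. Kelly.
\emph{Reversibility and Stochastic Networks}.
Wiley, 1979.

\bibitem{seneta}
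E.~Seneta.
\emph{Non-negative Matrices and Markov Chains}.
Springer, second edition, 1981.

\bibitem{serfozo}
R.~Serfozo.
\emph{Introduction to Stochastic Networks}.
Springer, 1999.

\bibitem{W74}
R.~M. Wilson.
Graph puzzles, homotopy, and the alternating group.
\emph{Journal of Combinatorial Theory, Series B}, 16:86--96, 1974.

\end{thebibliography}

\appendix

\section{Proof of Theorem~\ref{theo:oi}} \label{app:oi}

We first solve the problem for distinguishable customers, and we forget their labels at the end.

\subsection{Arrangements and jumps}

Let $V$ be a finite set of letters, and let $f:2^V\to\bR$ be non-decreasing for inclusion. We write $U+a$ for $U\cup\{a\}$. A letter $a\notin U$ is \emph{active} on~$U$ (for~$f$) if $f(U+a)>f(U)$. An \emph{arrangement} of~$U$ is a word that uses each letter of $U$ once. Let $\sim_f$, or simply~$\sim$, be the equivalence relation on the arrangements of~$V$ generated by
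\begin{itemize}
\item \emph{rotations}: $uw\sim wu$;
\item \emph{jumps}: $uaw\sim auw$, if $a$ is active on the set of letters of~$u$.
\end{itemize}
Thanks to rotations, a jump can also be performed after any prefix~$p$, that is, $puaw\sim pauw$.

Two letters $a,b$ are \emph{interchangeable} if $f$ is invariant under their transposition, that is, if $f(U+a)=f(U+b)$ for each $U\subseteq V\setminus\{a,b\}$. This is an equivalence relation, because the permutations that preserve $f$ form a group. We call its classes the \emph{pools} of~$f$. The value $f(U)$ depends only on the number of letters of~$U$ in each pool.

A set $U\subseteq V\setminus\{a,b\}$ is a \emph{witness} for two distinct letters $a,b$ if $a$ is active on both $U$ and $U+b$, or $b$ is active on both $U$ and $U+a$. If $U$ is not a witness, then
\begin{equation} \label{eq:nowitness}
f(U+a)=f(U+b)\in\{f(U),\,f(U+a+b)\}.
\end{equation}
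This is clear if neither letter is active on~$U$. If, say, $a$ is active on~$U$, then it is not active on $U+b$, so $f(U+b)=f(U+a+b)>f(U)$. Thus $b$ is also active on~$U$, and the same argument gives $f(U+a)=f(U+a+b)$. In particular, two letters without a witness are interchangeable.

\subsection{An exchange lemma}

A witness directly lets us exchange two letters in some particular positions. The key point is that they can then be exchanged in every position.

\begin{lemma} \label{lem:exchange}
If $a$ and $b$ have a witness, then $pabw\sim_f pbaw$ for each arrangement $pabw$ of~$V$.
\end{lemma}

\begin{proof}
We argue by induction on $\card(V)$, for all non-decreasing functions at once. If $V=\{a,b\}$, the exchange is a rotation. Otherwise, let $V_0=V\setminus\{a,b\}$ and $V'=V_0+\mg$, where the new letter $\mg$ stands for the pair. For an arrangement $z$ of~$V'$, let $z[ab]$ and $z[ba]$ be obtained by replacing $\mg$ with $ab$ and $ba$, respectively. Call $z$ \emph{good} if $z[ab]\sim_f z[ba]$. Goodness is invariant under rotations, and we must show that every $z$ is good.

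Define three non-decreasing functions $f_{ab}$, $f_a$, and $f_b$ on the subsets of~$V'$. All three equal $f$ on the subsets $U$ of~$V_0$, and
\[
f_{ab}(U+\mg)=f(U+a+b),\qquad f_a(U+\mg)=f(U+a),\qquad f_b(U+\mg)=f(U+b).
\]

\medskip
\noindent\emph{Step 1: If $U$ is a witness for $a,b$, and $u$ and $w$ are arrangements of $U$ and $V_0\setminus U$, then $u\mg w$ and $\mg uw$ are good.}
By symmetry, suppose that $a$ is active on $U$ and $U+b$. Jumps of~$a$ give
\[
uabw\sim aubw\sim ubaw
\qquad\text{and}\qquad
abuw\sim buaw\sim bauw.
\]

\medskip
\noindent\emph{Step 2: Goodness is invariant under $\sim_{f_{ab}}$.}
An $f_{ab}$-jump of a letter of~$V_0$ is an $f$-jump after either substitution. Now consider a jump of $\mg$ between $u\mg w$ and $\mg uw$. The set $U$ of letters of~$u$ satisfies $f(U)<f(U+a+b)$. If $U$ is a witness, both arrangements are good by Step~1. Otherwise, \eqref{eq:nowitness} leaves two cases:
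\begin{itemize}
\item $a$ and $b$ are both active on~$U$, and then $uabw\sim aubw\sim abuw$;
\item $b$ is active on $U+a$ and $a$ is active on $U+b$, and then $uabw\sim buaw\sim abuw$.
\end{itemize}
In both cases we also have $ubaw\sim bauw$ by symmetry. Hence $u\mg w$ is good if and only if $\mg uw$ is.

\medskip
\noindent\emph{Step 3: Goodness is invariant under $\sim_{f_a}$ and $\sim_{f_b}$.}
By symmetry, we consider only~$f_a$. An $f_a$-jump of $\mg$, or of a letter of~$V_0$ over a word that does not contain~$\mg$, is also an $f_{ab}$-jump. By Step~2, it remains to consider a jump between $zcw$ and $czw$, where $z$ is an arrangement of some $U+\mg$, and $c\in V_0\setminus U$ is active on $U+\mg$ for $f_a$ but not for~$f_{ab}$. Write $h_\emptyset=f(U)$, $h_a=f(U+a)$, $h_{ac}=f(U+a+c)$, and so on. Then
\begin{equation} \label{eq:chain}
h_\emptyset\le h_a<h_{ac}\le h_{abc}=h_{ab}.
\end{equation}
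In particular, $\mg$ is active on $U$ for~$f_{ab}$.

We first bring $\mg$ to the end of~$z$. Let $D$ consist of $\mg$ and of the letters of~$U$ that are interchangeable with $\mg$ for~$f_{ab}$. By interchangeability, each $d\in D$ is active on $(U+\mg)\setminus\{d\}$ for~$f_{ab}$. Write $z=z'dz''$, where $d$ is the last letter of $z$ that belongs to~$D$. No letter of $z''$ is interchangeable with~$d$, so each of them has a witness with~$d$ for~$f_{ab}$. The induction hypothesis, applied to $f_{ab}$ on~$V'$, and then a jump of~$d$, give
\[
z'dz''y\ \sim_{f_{ab}}\ z'z''dy\ \sim_{f_{ab}}\ dz'z''y
\]
for each arrangement $y$ of the remaining letters. If $d=\mg$, we stop at the middle word. Otherwise we start again from $dz'z''$, in which fewer letters of $D$ follow~$\mg$. We thus obtain an arrangement $u$ of~$U$ such that $zy\sim_{f_{ab}}u\mg y$ for each~$y$. Taking $y=cw$ and $y=wc$, and using Step~2, we are reduced to showing that
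\begin{equation} \label{eq:goal}
u\mg cw\text{ is good if and only if }cu\mg w\text{ is good.}
\end{equation}

If $U$ is a witness for $a,b$, both arrangements are good by Step~1, the second one being a rotation of $u\mg wc$. Otherwise, \eqref{eq:nowitness} and \eqref{eq:chain} give
\[
h_\emptyset=h_a=h_b<h_{ab},
\]
and we distinguish three cases.
\begin{itemize}
\item \emph{Case $h_{bc}=h_\emptyset$.} Then $h_c=h_\emptyset<h_{ac}$ and $h_{bc}<h_{abc}$, so $U+c$ is a witness. By Step~1, $cu\mg w$ and $\mg ucw$ are good. By Step~2, so is $u\mg cw$.
\item \emph{Case $h_{bc}>h_c=h_\emptyset$.} Using successively $h_{ab}>h_a$, $h_{ac}>h_a$, and $h_{bc}>h_c$, we get
\[
uabcw\sim buacw\sim bcuaw\sim cubaw.
\]
These inequalities remain true when $a$ and $b$ are exchanged, so that $ubacw\sim cuabw$ as well.
\item \emph{Case $h_c>h_\emptyset$.} Using successively $h_{ab}>h_a$, $h_{ac}>h_a$, $h_c>h_\emptyset$, $h_{bc}>h_b$, and $h_{ab}>h_a$, we get
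\[
uabcw\sim buacw\sim bcuaw\sim bucaw\sim cbuaw\sim cuabw.
\]
Again $a$ and $b$ can be exchanged, so that $ubacw\sim cubaw$.
\end{itemize}
In each case, \eqref{eq:goal} follows.

\medskip
\noindent\emph{Step 4: Conclusion.}
Let $f'=f_{ab}+f_a+f_b$. As the three terms are non-decreasing, a letter is active on a set for~$f'$ if and only if it is so for one of them. By Steps 2 and~3, goodness is invariant under~$\sim_{f'}$.

Let $c,d\in V_0$ be adjacent in an arrangement of~$V'$. We claim that exchanging them preserves goodness. If they have a witness for~$f'$, this follows from the induction hypothesis applied to~$f'$. If not, they have no witness for any of $f_{ab}$, $f_a$, and~$f_b$, so they are interchangeable for all three functions. These functions cover the four possible intersections of a subset of~$V$ with $\{a,b\}$, so $c$ and $d$ are interchangeable for~$f$. Swapping the names $c$ and $d$ then preserves~$\sim_f$, hence goodness, and the claim is proved.

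Consequently, the goodness of $\mg v$ does not depend on the arrangement $v$ of~$V_0$. One such arrangement is good by Step~1, so all arrangements of $V'$ are good.
\end{proof}

\subsection{The equivalence classes}

For a pool $B$ of~$f$, let $N=\card(B)$ and
\[
K_B=\{1+\card(U\cap B)\,;\ a\in B\text{ is active on }U\}.
\]
Let $H_B$ be the group of permutations of $\llbracket1,N\rrbracket$ generated by the cycles $\sigma_k=(1\ 2\ \cdots\ k)$ for $k\in K_B\cup\{N\}$. It acts on the arrangements of~$B$ by permuting positions.

\begin{proposition} \label{prop:classes}
We have $z\sim_f z'$ if and only if $z_{|B}$ and $z'_{|B}$ are in the same orbit of~$H_B$, for each pool~$B$. If $K_B\subseteq\{1,N\}$, then $H_B$ is the group of rotations. Otherwise, $H_B$ is the alternating group if all elements of $K_B\cup\{N\}$ are odd, and the symmetric group if not.
\end{proposition}

\begin{proof}
A rotation of $z$ rotates each $z_{|B}$. A jump of $a\in B$ over a set~$U$ shifts cyclically the first $1+\card(U\cap B)$ letters of $z_{|B}$, and leaves the subwords of the other pools unchanged. The condition is thus necessary.

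Conversely, two letters from different pools have a witness, so by Lemma~\ref{lem:exchange} they can be exchanged whenever they are adjacent. The class of $z$ therefore depends only on the subwords $z_{|B}$, and it suffices to apply each generator of $H_B$ to $z_{|B}$ without changing the other subwords. For $\sigma_N$, bring the last letter of $z_{|B}$ to the end of~$z$ and rotate it to the front. For $\sigma_k$ with $k\in K_B$, take $a\in B$ active on a set $U$ with $\card(U\cap B)=k-1$. Since $f$ is invariant under permutations within pools, we may assume that $U$ meets each pool~$B'$ in the letters of a prefix of $z_{|B'}$, and that $a$ is the $k$-th letter of $z_{|B}$. Interleave the subwords into a word $uaw$, where $u$ is an arrangement of~$U$, and let $a$ jump.

It remains to identify~$H_B$. The first case is clear. Otherwise, take $k\in K_B$ with $2\le k\le N-1$. Then $H_B$ contains
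\[
\sigma_k^{-1}\sigma_N\sigma_k\sigma_N^{-1}=\sigma_k^{-1}\,(2\ 3\ \cdots\ k+1)=(1\ \ k\ \ k+1),
\]
together with the conjugates of this $3$-cycle by the powers of~$\sigma_N$. Each pair $\{j,j+1\}$ lies in the support of one of them. It is standard that $3$-cycles whose supports form a connected hypergraph on $\llbracket1,N\rrbracket$ generate the alternating group. So $H_B$ contains this group, and equals it if and only if all its generators are even, that is, have odd length.
\end{proof}

\subsection{Forgetting the labels} \label{app:labels}

\begin{proof}[Proof of Theorem~\ref{theo:oi}]
Let $V$ be a set of labeled customers, with $x_i$ customers of class~$i$, and let $f(U)=\mu(|U|)$, where $|U|$ counts the customers of each class in~$U$. Each arrangement of $V$ projects onto a word of~$\cS_x$. The transitions of the closed kernel are the projections of the moves $uaw\to uwa$, where $a$ is active on the set of letters of~$u$. Every letter is active on the empty set, so these moves generate the rotations. As $uwa$ is a rotation of $auw$, they generate exactly~$\sim_f$. A transition between two words can be lifted from any labeling of either word. Hence two words are in the same cell if and only if they have equivalent labelings.

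Customers of the same class are interchangeable for~$f$. Customers of distinct classes are interchangeable if and only if their classes are interchangeable at~$x$. Thus Definition~\ref{def:pools} does define a partition, and each pool~$I$ corresponds to a pool $B$ of~$f$ with $\card(B)=N_I$ and $K_B=K_I$. By Proposition~\ref{prop:classes}, $s$ and $t$ are in the same cell if and only if, for each pool, $t_{|I}$ is obtained by permuting the positions of $s_{|I}$ with an element of~$H_B$.

For cyclic and alternating pools, this is the condition in the statement. For any other pool, the condition is void. Indeed, either $H_B$ is the symmetric group, or it is the alternating group and $s_{|I}$ has two equal letters, whose exchange corrects the parity.
\end{proof}

\section{Proof of Corollary~\ref{cor:average}} \label{app:average}

Let $\delta_i(s)$ denote the total rate of class-$i$ departures in state~$s$.

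\begin{lemma} \label{lem:throughput}
In an OI queue, the ratio $\theta_i(x)=\sum_{s\in C}\Pi(s)\delta_i(s)/\Pi(C)$ is the same for all cells $C\subseteq\cS_x$.
\end{lemma}

\begin{proof}
Take $V$ and $f$ as in Appendix~\ref{app:labels}. For an arrangement $z=z_1\cdots z_\ell$ of~$V$ and a letter $a=z_p$, let
\[
\pi(z)=\prod_{k=1}^\ell\frac1{f(\{z_1,\ldots,z_k\})},
\qquad
\delta_a(z)=f(\{z_1,\ldots,z_p\})-f(\{z_1,\ldots,z_{p-1}\}).
\]
For a class $\cD$ of~$\sim_f$, let $\rho(a,\cD)$ be the average of $\delta_a$ over~$\cD$ with weights~$\pi$. Any renaming $g$ of the letters within pools preserves~$f$. It therefore maps classes to classes, and $\rho(g(a),g(\cD))=\rho(a,\cD)$.

Let $a,a'$ belong to the same pool, and let $\cD,\cD'$ be two classes. By rotation, choose $z\in\cD$ that starts with~$a$ and $z'\in\cD'$ that starts with~$a'$. Let $g$ be the renaming that maps $z_{|B}$ to $z'_{|B}$ for each pool~$B$. Then $g(a)=a'$, and $g(\cD)=\cD'$ by Proposition~\ref{prop:classes}. Hence $\rho(a,\cD)$ depends only on the pool of~$a$. Write $\rho_i$ for its value when $a$ has class~$i$.

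The labelings of the words of a cell form a union of classes, and all words of $\cS_x$ have the same number of labelings. If $z$ is a labeling of~$s$, then $\Pi(s)=\pi(z)\prod_j\nu_j^{x_j}$, and $\delta_i(s)$ is the sum of $\delta_a(z)$ over the class-$i$ customers~$a$. The ratio in the statement thus equals $x_i\rho_i$ if $x_i>0$, and $0$ otherwise.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:average}]
Let $x\in\cX$ and $i\in\un$ with $x+e_i\in\cX$. Summing \eqref{eq:flow} with $\Psi=\Pi\Gamma$ over $s\in\cS_x$, and applying Lemma~\ref{lem:throughput} to each cell of $\cS_{x+e_i}$, we obtain
\[
\nu_i\sum_{s\in\cS_x}\Pi(s)\Gamma(s)\gamma_i(s)
=\sum_{t\in\cS_{x+e_i}}\Pi(t)\Gamma(t)\delta_i(t)
=\theta_i(x+e_i)\,\Pi(\cS_{x+e_i})\,\bar\Gamma(x+e_i).
\]
For $\Gamma\equiv1$, this reads $\nu_i\Pi(\cS_x)=\theta_i(x+e_i)\Pi(\cS_{x+e_i})$. Therefore,
\begin{equation} \label{eq:average}
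\sum_{s\in\cS_x}\Pi_\gamma(s)\gamma_i(s)=\Pi(\cS_x)\,\bar\Gamma(x+e_i).
\end{equation}
If $\bar\Gamma(x)=0$, the left-hand side vanishes, so $\bar\Gamma(x+e_i)=0$. Since $\bar\Gamma(0)=1$, the support of $\bar\Gamma$ is a Ferrers set. By definition of~$\bar\Gamma$, we have $\Pi_\gamma(\cS_x)=\Pi(\cS_x)\bar\Gamma(x)=\Pi_{\bar\gamma}(\cS_x)$. Dividing \eqref{eq:average} by this quantity, when it is positive, gives the formula for~$\bar\gamma$. Lastly, \eqref{eq:average} shows that the flow from $\cS_x$ to $\cS_{x+e_i}$ is $\nu_i\Pi(\cS_x)\bar\Gamma(x+e_i)$ under both policies. The reverse flow has the same value by~\eqref{eq:pb1}, and an OI queue has no internal transition.
\end{proof}

\end{document}
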